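# A Computational Barrier to Optimal Evaluation Complexity in Nonconvex Constrained Optimization with Tight Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the evaluations of values, gradients and Hessians needed to find a KKT point with stationarity error ε and complementarity error ε². The problems have Lipschitz gradients and Hessians, a feasible starting point, an objective bounded below and a uniform Mangasarian-Fromovitz condition. The bounds must be independent of the numbers of variables and constraints. A feasible sequential quadratically constrained quadratic programming (SQCQP) algorithm that solves nonconvex subproblems globally uses $O(\varepsilon^{-3/2})$ evaluations, which is optimal. A polynomial-time version with convex subproblems uses $O(\varepsilon^{-5/3})$. We prove that a polynomial-time algorithm with advice can improve the exponent 5/3 if and only if NP ⊆ P/poly. With Lipschitz derivatives of order $p\ge2$, the two exponents are $1+1/p$ and $1+2/(p+1)$.

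**Key words** SQCQP, convex subproblems, evaluation complexity, complementarity, computational lower bound

We study the nonlinear program

$$\min_{x\in\mathbb R^n} f_0(x)\quad\text{s.t. } f_i(x)\le0,\ i\in I=\{1,\dots,m\},\tag{1}$$

with smooth, possibly nonconvex data. Write $F$ for its feasible set and $g_i=\nabla f_i$. A point $x$ is an *$(\varepsilon,\delta)$-KKT point* if $f_i(x)\le\delta$ for $i\in I$ and, for some $\lambda\ge0$,

$$\Big\|g_0(x)+\sum_{i\in I}\lambda_ig_i(x)\Big\|\le\varepsilon,\qquad\sum_{i\in I}\lambda_i|f_i(x)|\le\delta .$$

The tolerance $\delta=\varepsilon^2$ is the natural one for methods of SQP type. Indeed, at $x\in F$ the decrease predicted by the SQP subproblem with unit Hessian equals, by duality,

$$\min_{\lambda\ge0}\Big\{\tfrac12\Big\|g_0(x)+\sum_{i\in I}\lambda_ig_i(x)\Big\|^2+\sum_{i\in I}\lambda_i|f_i(x)|\Big\}.$$

SQCQP methods [1–5] keep a quadratic model of every constraint. Most of them require positive semidefinite model Hessians, so that the subproblem is convex. Tang, Jian and Zheng [1] weakened the definiteness requirement on the objective by adding a multiple of the identity. Anitescu [5] allowed indefinite Hessians, at the price of nonconvex subproblems. This raises the question of what is lost by solving only convex subproblems, and whether another tractable method can recover it.

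We measure the loss in evaluations of the problem functions. Without constraints, $O(\varepsilon^{-1-1/p})$ evaluations of derivatives up to order $p$ suffice [6,7], and this is optimal [8]. The same bound holds over a known convex set [9]. For nonconvex constraints, Nabou and Necoara [10] obtained it with $\delta$ of order $\varepsilon^{1+1/p}$. These results only require approximate stationary points of the models, so they show no conflict between saving evaluations and saving computation.

We prove that such a conflict appears as soon as the complementarity exponent exceeds the one in Reference [10]. Let $\delta=\varepsilon^a$ with $1\le a\le2$, and put

$$\beta_0=1+\frac1p,\qquad\beta_1=1+\max\Big\{\frac1p,\ \frac a{p+1}\Big\}.$$

Under Assumption 1 below, and for bounds independent of $n$ and $m$, we obtain the following.

* A feasible polynomial-time algorithm with convex QCQP subproblems uses $O(\varepsilon^{-\beta_1})$ evaluations (Theorem 1).
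* With unlimited computation, the optimal bound is $\Theta(\varepsilon^{-\beta_0})$ (Theorem 2).
* For $a>1+1/p$, a polynomial-time algorithm with advice can have an exponent below $\beta_1$ if and only if NP ⊆ P/poly (Theorem 3).

The third statement is the main result. It covers randomized and infeasible methods of any design. Time is measured on a Turing machine and may be polynomial in $1/\varepsilon$. The inclusion NP ⊆ P/poly would collapse the polynomial hierarchy [11].

This barrier differs from the oracle lower bounds in References [8,12], which hold with unlimited computation. It also differs from the hardness of KKT points for exponentially small ε [13]. Here the point can be found in polynomial time, and the hard task is to find it with few evaluations. Gaps of this kind are known for sample sizes in learning [14]. We know of no earlier one for stationary points of smooth programs.

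Several ingredients are borrowed. The first algorithm combines norm-relaxed subproblems [1,2], moving balls [15] and the reuse of derivatives [16]. The second uses Ekeland's perturbation [17]. The lower bound arranges its stages in a chain, as in Reference [8], and hides a hard problem at the vertex of a cone, in the spirit of Murty and Kabadi [18]. Its final counting argument follows Krajíček, Pudlák and Takeuti [19].

## 1 Algorithms

Fix an integer $p\ge2$ and rational numbers $\sigma\in(0,1]$ and $a\in[1,2]$. Throughout, ε is sufficiently small, and both ε and $\delta=\varepsilon^a$ are powers of 1/2. The letters $c,C$ denote positive constants depending only on $p,\sigma,a$.

**Assumption 1** For all $i\in\{0\}\cup I$:

(i) $f_i$ is $p$ times differentiable on $\mathbb R^n$, $\|\nabla^2f_i\|\le1$, and $\nabla^pf_i$ is 1-Lipschitz.

(ii) $0\in F$, $|f_i(0)|\le2$, $\|g_i(0)\|\le2$, and $f_0(0)-\inf_Ff_0\le1$.

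(iii) At every $x\in F$ we have $\|g_0(x)\|\le1$, and there is a vector $w$ with $\|w\|\le1$ and $f_j(x)+g_j(x)^Tw\le-\sigma$ for all $j\in I$.

Part (iii) is a uniform Mangasarian-Fromovitz condition.

An *evaluation* returns all derivatives of orders $0,\dots,p$ of all the $f_i$ at a rational point, to a requested accuracy. A *solver* outputs an $(\varepsilon,\delta)$-KKT point with probability at least 2/3 on every problem satisfying Assumption 1. It has *exponent* β if it makes $O(\varepsilon^{-\beta})$ evaluations, with a constant independent of the problem and of $n,m$.

A solver is *efficient* if it is a randomized Turing machine running in time polynomial in $n,m,1/\varepsilon$. It may use advice of polynomial length depending only on $n,m,\varepsilon$.

Set

$$\theta=\sigma/8,\qquad s=\theta\varepsilon/4,\qquad\zeta=s^{p+1}/6.$$

The following lemma supplies the stopping criterion.

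**Lemma 1** Suppose that Assumption 1 holds and $x\in F$. Let $\tilde f_i\le0$ and $|\tilde f_i-f_i(x)|\le\theta\delta$ for $i\in I$, and let $\|\tilde g_i-g_i(x)\|\le\theta\varepsilon$ for $i\in\{0\}\cup I$. If

$$\chi:=\min_{\|d\|\le s}\max\Big\{\tilde g_0^Td,\ \max_{i\in I}(\tilde f_i+\tilde g_i^Td)\Big\}>-4s^2,$$

then $x$ is an $(\varepsilon,\delta)$-KKT point.

**Proof** By the minimax theorem there are $\mu_0,\dots,\mu_m\ge0$ with sum one such that

$$s\Big\|\sum_{i=0}^m\mu_i\tilde g_i\Big\|+\sum_{i\in I}\mu_i|\tilde f_i|<4s^2=\theta\varepsilon s.$$

Hence $\|\sum_{i=0}^m\mu_ig_i(x)\|\le2\theta\varepsilon$ and $\sum_{i\in I}\mu_i|f_i(x)|\le2\theta\delta$. Assumption 1(iii) gives

$$(1-\mu_0)\sigma\le-\sum_{i\in I}\mu_i\big(f_i(x)+g_i(x)^Tw\big)\le4\theta+\mu_0.$$

Thus $\mu_0\ge\sigma/4=2\theta$, and $\lambda_i=\mu_i/\mu_0$ are the required multipliers. ∎

Given $x$ and a radius $r\in[s,1/4]$, use one evaluation to compute the Taylor polynomials $P_i$ of degree $p$ at $x$. Request enough accuracy that the resulting errors in $P_i$, $\nabla P_i$ and $\nabla^2P_i$ are at most ζ on the unit ball around $x$. Define the perturbed models

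$$\bar f_i(y)=P_i(y)+\tfrac12M\|y-x\|^2+\zeta,\qquad M=r^{p-1}.\tag{2}$$

For $p=2$, this adds $M$ times the identity to each Hessian. Taylor's theorem gives $\bar f_i(x)\le f_i(x)+2\zeta$ and, for $\|y-x\|\le r$,

$$0\le\bar f_i(y)-f_i(y)\le r^{p+1},\qquad\|\nabla\bar f_i(y)-g_i(y)\|\le2r^p,\qquad\|\nabla^2\bar f_i(y)\|\le2.\tag{3}$$

At a point $y$ we form the convex QCQP

$$\begin{aligned}\min_{z,d}\quad&z\\ \text{s.t.}\quad&\nabla\bar f_0(y)^Td+\|d\|^2\le z,\\&\bar f_i(y)+\nabla\bar f_i(y)^Td+\|d\|^2\le z,\quad i\in I,\\&\|d\|^2\le s^2.\end{aligned}\tag{4}$$

**Algorithm A**

**Step 0** Initialization. Let $J$ be the largest integer for which $r=Js$ satisfies $2r^p\le\theta\varepsilon$ and $r^{p+1}\le\theta\delta$. Set $x=0$.

**Step 1** Evaluate. Form the models (2) at $x$. Set $y=x$ and $j=0$.

**Step 2** Solve QCQP. Find a feasible point $(z,d)$ of subproblem (4) with value within $s^2$ of the optimum. If $z>-s^2$, output $y$ and stop.

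**Step 3** Update. Set $y:=y+d$ and $j:=j+1$. If $j<J$, go to Step 2. Otherwise set $x:=y$ and go to Step 1.

The second algorithm minimizes the models globally over a dyadic grid. Choose the mesh so that each $v$ with $\|v\|\le\varepsilon^{-2}$ has a grid point $v'$ with $\|v'-v\|\le s^{p+1}$ and $|f_i(v')-f_i(v)|\le s^{p+1}$ for all $i$. Since $\|g_i(v)\|\le2+\|v\|$, an inverse mesh size polynomial in $n$ and $1/\varepsilon$ suffices. Put $C_0=16/\sigma$.

**Algorithm B**

**Step 0** Initialization. Let $r_0$ be the largest number of the form $2^js$, $j\ge1$, with $32C_0r_0^p\le s$. Set $x=0$, $r=r_0$ and $\gamma=s$.

**Step 1** Evaluate and minimize. Form the models (2) at $x$ with radius $r$. Among the grid points $y$ with $\|y-x\|\le r$ and $\bar f_i(y)\le0$ for $i\in I$, find one that minimizes $\bar f_0(y)+\gamma\|y-x\|$ to within $r^{p+1}$.

**Step 2** Adjust the perturbation. Call the step *short* if $\|y-x\|\le r/4$. If it is short and $r=2s$, output $y$ and stop. If it is short and $r>2s$, set $\gamma:=\gamma+16C_0r^p$ and then $r:=r/2$.

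**Step 3** Update. Set $x:=y$ and go to Step 1.

**Remark** The choice of $r_0$ ensures $\gamma\le2s$ throughout Algorithm B. Increasing γ will force every step after the first short one to be short.

## 2 Upper complexity bounds

**Theorem 1** Suppose that Assumption 1 holds. Algorithm A has feasible iterates and finds an $(\varepsilon,\delta)$-KKT point with $O(\varepsilon^{-\beta_1})$ evaluations and $O(\varepsilon^{-2})$ convex subproblems. It runs in deterministic polynomial time without advice.

**Proof** Between evaluations, $y$ stays within $Js=r$ of $x$. By (3), each accepted step decreases $\bar f_0$ by at least $s^2$ and gives $f_i(y+d)\le\bar f_i(y+d)\le-s^2$ for $i\in I$. So the iterates are feasible, and a complete cycle decreases $f_0$ by at least

$$Js^2-2\zeta\ge rs/2.$$

Since $r\ge c\min\{\varepsilon^{1/p},\delta^{1/(p+1)}\}$, both counts follow from Assumption 1(ii).

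At termination, the optimal value of (4) exceeds $-2s^2$, and $\bar f_i(y)\le2\zeta$ for $i\in I$. Take $\tilde f_i=\min\{\bar f_i(y),0\}$ and $\tilde g_i=\nabla\bar f_i(y)$. These satisfy the error bounds of Lemma 1 by (3) and Step 0. Moreover $\chi>-3s^2-2\zeta\ge-4s^2$. Hence $y$ is an $(\varepsilon,\delta)$-KKT point.

All iterates have norm $O(1/\varepsilon)$. Subproblem (4) therefore minimizes an explicit convex function with a polynomially bounded Lipschitz constant over a ball. The ellipsoid method [20] solves it to accuracy $s^2$ in polynomial time. Taking each $d$ on one sufficiently fine dyadic grid keeps all bit lengths polynomial. ∎

**Lemma 2** Suppose that Assumption 1 holds, $x\in F$ and $\|x\|\le\varepsilon^{-2}-1$. Then Step 1 of Algorithm B is well defined and $y\in F$. For every $v\in F$ with $\|v-x\|\le3r/4$,

$$f_0(y)+\gamma\|y-x\|\le f_0(v)+\gamma\|v-x\|+C_0r^{p+1}.\tag{5}$$

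**Proof** Put $e=r^{p+1}$ and $t=4e/\sigma$. Let $w$ be the vector of Assumption 1(iii) at $v$. Then $f_0(v+tw)\le f_0(v)+2t$ and

$$f_i(v+tw)\le(1-t)f_i(v)-\sigma t+t^2/2\le-2e,\qquad i\in I.$$

Round $v+tw$ to a grid point $v'$. Then $\|v'-v\|\le t+e\le r/4$. By (3), $\bar f_i(v')\le0$ for $i\in I$, and $\bar f_0(v')\le f_0(v)+2t+2e$. Thus $v'$ is a candidate in Step 1, and the choice $v=x$ shows that candidates exist.

Comparison of $y$ with $v'$ gives (5), because $3t+4e\le C_0e$. Feasibility of $y$ follows from (3). ∎

**Theorem 2** Suppose that Assumption 1 holds. Algorithm B has feasible iterates and finds an $(\varepsilon,\varepsilon^2)$-KKT point with $O(\varepsilon^{-\beta_0})$ evaluations. It runs in polynomial time given an oracle for SAT. No solver has an exponent below $\beta_0$.

**Proof** Before the first short step, inequality (5) with $v=x$ shows that each iteration decreases $f_0$ by at least

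$$sr_0/4-C_0r_0^{p+1}\ge sr_0/8.$$

After a short step, (5) and the triangle inequality give

$$f_0(y)\le f_0(v)+\gamma\|v-y\|+C_0r^{p+1}\quad\text{for }v\in F,\ \|v-y\|\le r/2.\tag{6}$$

Let $y'$ be the next iterate, computed with radius $r/2$ and slope $\gamma'=\gamma+16C_0r^p$. Inequality (5) for that iteration gives

$$f_0(y')+\gamma'\|y'-y\|\le f_0(y)+C_0r^{p+1}.$$

Adding (6) with $v=y'$ yields $\|y'-y\|\le r/8$. So the next step is also short.

There are therefore at most $8/(sr_0)+\log_2(r_0/s)=O(\varepsilon^{-\beta_0})$ iterations. The same estimates keep $\|x\|\le8/s+2r_0$, so Lemma 2 applies inductively at every iteration.

Suppose that the output $y$ is not an $(\varepsilon,\varepsilon^2)$-KKT point. Lemma 1 with exact data gives $\chi\le-4s^2$. Hence there is $d$ with $\|d\|\le s$, $y+d\in F$ and $f_0(y+d)\le f_0(y)-\frac72s^2$. But (6) with $r=2s$ bounds this decrease by $2s^2+C_0(2s)^{p+1}\le3s^2$, a contradiction.

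Step 1 optimizes a quantity that can be approximated in polynomial time, over strings of polynomial length whose admissibility can be checked in polynomial time. Binary search performs it with polynomially many SAT queries.

For the last assertion we use Theorem 2 of Reference [8]. Any randomized algorithm needs $\Omega(\varepsilon^{-1-1/p})$ derivative evaluations to find, with probability above 1/2, a point with $\|\nabla f\|\le2\varepsilon$, for functions with 1-Lipschitz $\nabla^pf$ and $f(0)-\inf f\le1$. The functions constructed there have Hessians of norm $O(\varepsilon^{1-1/p})$.

For such an $f$, the problem $\min t$ s.t. $f(x)-f(0)\le t$ satisfies Assumption 1. Its $(\varepsilon,\delta)$-KKT points have $\|\nabla f(x)\|\le2\varepsilon$. ∎

## 3 Computational lower bound

We construct a problem with $T$ stages, each carrying a satisfiability instance. The instances are visible to the solver. An evaluation reveals the solution of one stage only if the evaluation point encodes the solution of the preceding stage.

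Let $\mathcal U_N$ be the set of 3-CNF formulas in $N$ variables with exactly one satisfying assignment. A formula is a set of at most $8N^3$ clauses, so $|\mathcal U_N|\le2^{8N^3}$. Assignments are written as vectors in $\{-1,1\}^N$.

We first describe one stage. Fix $\varphi\in\mathcal U_N$ with solution $u$, and let $y=(y_0,y_1,\dots,y_N)$. For each clause, let $S(y)$ be the sum of its three literals, where a positive literal contributes $y_i$ and a negative literal contributes $-y_i$. At an assignment, this sum is $-3$ for a violated clause and at least $-1$ otherwise.

For a *hint* $\omega\in[-1,1]^N$ and $1\le i,j\le N$, put

$$q_i(y)=y_i^2-0.8y_0^2,\qquad h_j^\pm(y,\omega)=100-0.9y_0\pm(y_j-100\omega_j).$$

Given parameters $\Gamma$ and $R$, let $V_\varphi(y,\omega)$ be the minimum of the following *rows*:

* the linear rows $\Gamma(1.1y_0\pm y_i)$ for all $i$, and $\Gamma(2y_0+S(y))$ for all clauses;
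* the hint rows $q_i(y)+h_j^\pm(y,\omega)$ for all $i,j$ and both signs;
* the growth row $(y_0+R)^2/(8R)$.

A row is *active* if it attains the minimum. Note that $V_\varphi(0,\omega)=0$, and that the hint enters only through constant terms.

**Lemma 3** Let $\Gamma,R\ge C$, and write $V=V_\varphi(y,\omega)$.

(i) If $V\ge R/2$, then $u_iy_i\ge0.85R$ for $1\le i\le N$.

(ii) If $\omega=u$ or $V\le-R/2$, there is $d$ with $\|d\|_\infty\le1$ along which every active row has $y$-derivative at least

$$c\min\Big\{\Gamma,\sqrt{1+|V|/R}\Big\}.$$

**Proof** Write $|y|=\|y\|_\infty$ and define

$$K=\{y:\ y_0>0,\ |y_i|\le1.2y_0\text{ for all }i,\ S(y)\ge-2.2y_0\text{ for all clauses}\}.$$

Checking the three ways in which membership in $K$ can fail gives

$$y\notin K\ \Longrightarrow\ V\le-\Gamma|y|/12.\tag{7}$$

Suppose that $y\in K$ and all $|y_i|\ge0.85y_0$. A clause violated by the signs of $y_1,\dots,y_N$ would have $S(y)\le-2.55y_0$. So these signs satisfy φ, and by uniqueness

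$$y\in K,\ \ \min_{i\ge1}|y_i|\ge0.85y_0\ \Longrightarrow\ u_iy_i\ge0.85y_0\text{ for all }i\ge1.\tag{8}$$

(i) By (7), $y\in K$. The growth row gives $y_0\ge R$. Since $\min_{j,\pm}h_j^\pm\le100$, the hint rows give $q_i\ge0$ for all $i$. Now apply (8).

(ii) Suppose first that $V\le-R/2$ and $|y|<100$. For large $R$, only linear rows can be active. Their derivative along $-y/|y|$ is at least $|V|/100$, which suffices. We may therefore assume that

$$\omega=u\quad\text{or}\quad|y|\ge100.$$

Put $\bar u=(1,u)$. Along $\bar u$, every linear row has derivative at least $0.1\Gamma$, and every $h_j^\pm$ has derivative at least $-1.9$.

In an active hint row, both $q_i$ and $h_j^\pm$ are minimal in their families. If $|y|<100$, then $\omega=u$, so its second summand equals $u_jy_j-0.9y_0$ and has derivative $0.1$ along $\bar u$. We distinguish four cases.

**Case 1** $|y|\le0.01$. Take $d=\bar u$. An active hint row has derivative at least $0.1-0.036$ and absolute value at most one. The growth row is inactive.

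**Case 2** $y\in K$ and all $|y_i|\ge0.85y_0$. Take $d=\bar u$. By (8), $q_i$ has derivative $2u_iy_i-1.6y_0\ge0.1y_0$. If $|y|\ge100$, then $y_0\ge83$. In either range of $|y|$, an active hint row thus has derivative at least $0.05(1+y_0)$. Its absolute value is at most $C(1+y_0)^2$, as required.

If the growth row is active, then $V\ge R/8$ and its derivative is $\sqrt{V/(2R)}$, which also suffices.

**Case 3** $|y|>0.01$, $y\in K$, and $|y_i|<0.85y_0$ for some $i$. Then $q_i\le-y_0^2/15$. If $\omega=u$, then $\min_{j,\pm}h_j^\pm\le u_iy_i-0.9y_0\le0$. If $|y|\ge100$, then $\min_{j,\pm}h_j^\pm\le100\le y_0^2/30$. In both situations,

$$V\le-y_0^2/30\le-|y|^2/44.$$

**Case 4** $y\ne0$ and $y\notin K$. Then (7) applies. Since $h_j^\pm\ge-2|y|$ and $\Gamma\ge24$, an active hint row has $q_i=V-h_j^\pm\le0$.

In Cases 3 and 4 the growth row is inactive, and active hint rows have $q_i\le0$. The derivative along $y$ of an active linear row is $V$. For an active hint row it is

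$$2q_i(y)+h_j^\pm(y,\omega)-h_j^\pm(0,\omega)\le V,$$

because $h_j^\pm(0,\omega)\ge0$. Hence $d=-y/|y|$ gives derivatives of at least $|V|/|y|$. This is at least $\Gamma/12$ in Case 4. In Case 3 it is at least $\sqrt{|V|/44}$, and $|V|\ge c$. ∎

We now link the stages. Take $\varphi_1,\dots,\varphi_T\in\mathcal U_N$ with solutions $u^1,\dots,u^T$, and set $\Gamma=\lceil\sqrt T\rceil$. Fix a piecewise polynomial $C^{p+1}$ function $\Psi:\mathbb R\to[0,1]$ with rational data, equal to 0 on $(-\infty,1/4]$ and to 1 on $[3/4,\infty)$. For $Y=(y^1,\dots,y^T)$, define

$$\eta_1=1,\qquad\eta_k(Y)=\prod_{i=1}^N\Psi\big(u_i^{k-1}y_i^{k-1}/R\big)\quad(k\ge2),$$

$$V_k(Y)=V_{\varphi_k}\big(y^k,\eta_k(Y)u^k\big),\qquad W(Y)=\min\Big\{TR,\ \min_k\big[(k-1)R+V_k(Y)\big]\Big\}.$$

Then $W(0)=0$, and $W$ is the minimum of $O(TN^3)$ smooth rows $W_\iota$. We call the constant row $TR$ the *terminal row*. Every partial derivative of $\eta_k$ of order $j\le p+1$ is $O(R^{-j})$, so

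$$\|\nabla^j\eta_k\|\le C(\sqrt N/R)^j,\qquad1\le j\le p+1.\tag{9}$$

**Lemma 4** Let $T\ge C$ and $R\ge CN\sqrt{\log T}$. Then $\|\nabla^2W_\iota\|\le3$ for all ι. If the terminal row is inactive at $Y$, every convex combination of the gradients of the active rows has norm at least $c/\sqrt{N\log T}$.

**Proof** The Hessian bound follows from $\|\nabla^2q_i\|\le2$ and (9).

Suppose that stage $k$ contains an active row, so that $V_k=W-(k-1)R$. If $k\ge2$ and $V_k>-R/2$, then $V_{k-1}\ge V_k+R>R/2$, and Lemma 3(i) gives $\eta_k=1$. Thus Lemma 3(ii) applies to every stage containing an active row.

Divide the direction it supplies by the stated lower bound, and call the result $d^k$. Put $d^k=0$ in the other stages. Then $D=(d^1,\dots,d^T)$ satisfies

$$\|D\|^2\le CN\sum_{k=1}^T\Big(\frac1{\Gamma^2}+\frac1{1+|W/R-k+1|}\Big)\le CN\log T.$$

With the hints held fixed, each active row has derivative at least one along $D$. By (9), the variation of the hints changes this derivative by at most $C\sqrt N\|D\|/R\le1/2$. Every convex combination of active gradients therefore has norm at least $1/(2\|D\|)$. ∎

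From now on let $a>1+1/p$. Fix $\kappa\ge4$ with $\kappa\big(\frac{ap}{p+1}-1\big)\ge1$. Let ε be the largest admissible tolerance not exceeding $N^{-\kappa}$, and set

$$\alpha=4N^2\delta,\qquad\ell=4N\delta/\varepsilon,\qquad R=\big\lceil N\varepsilon\delta^{-p/(p+1)}\big\rceil,\qquad T=\big\lfloor1/(\alpha R)\big\rfloor.$$

For large $N$ we have

$$R\ge N^2,\qquad\frac{\varepsilon^{-\beta_1}}{16N^3}\le T\le\frac{\varepsilon^{-\beta_1}}{4N^3}.\tag{10}$$

In particular $\log T=O(\log N)$, so Lemma 4 applies. The hard problem is

$$\min_{x,t}\ t\quad\text{s.t. } -t-\alpha W_\iota(x/\ell)\le0\ \text{ for all }\iota.\tag{11}$$

We say that a point $(x,t)$ *shows stage $k$* if $x^k_1,\dots,x^k_N$ are nonzero and their signs satisfy $\varphi_k$.

**Lemma 5** For all large $N$, problem (11) satisfies Assumption 1 and has $n,m\le\varepsilon^{-2}$. Each of its $(\varepsilon,\delta)$-KKT points shows stage $T$.

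**Proof** The size bounds follow from (10) and $\beta_1\le5/3$. The constraint Hessians have norm at most

$$3\alpha/\ell^2=3\varepsilon^2/(4\delta)\le1.$$

Only the hints contribute to derivatives of order $p+1$. Since $\ell R\ge4N^2\delta^{1/(p+1)}$, inequality (9) bounds these derivatives by

$$C\alpha\big(\sqrt N/(\ell R)\big)^{p+1}\le CN^{2-3(p+1)/2}\le1.$$

The origin is feasible, and $t\ge-\alpha TR\ge-1$ on the feasible set. At the origin, the constraint values lie in $[-1,0]$ and their gradients have norm at most $1+CN\varepsilon\Gamma\le2$. The unit vector in the $t$ direction verifies Assumption 1(iii).

Let $(x,t)$ be an $(\varepsilon,\delta)$-KKT point and put $Y=x/\ell$. Its multipliers have sum at least $1-\varepsilon\ge1/2$. Normalizing them gives weights $\mu_\iota$ with sum one and

$$\Big\|\sum\mu_\iota\nabla W_\iota(Y)\Big\|\le\frac{2\varepsilon\ell}\alpha=\frac2N,\qquad\sum\mu_\iota W_\iota(Y)-W(Y)\le\frac{3\delta}\alpha\le\frac1{N^2}.$$

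Since $W\le\sum\mu_\iota W_\iota$, it follows that for all $Y'$

$$W(Y')\le W(Y)+\frac1{N^2}+\frac2N\|Y'-Y\|+\frac32\|Y'-Y\|^2.$$

As $W$ is continuous and bounded above, the function $W(Y')-2\|Y'-Y\|^2$ has a maximizer $\hat Y$. The last inequality gives $\|\hat Y-Y\|\le5/N$. By first-order optimality, $4(\hat Y-Y)$ is a convex combination of the gradients of the rows active at $\hat Y$.

For large $N$ we have $20/N<c/\sqrt{N\log T}$. By Lemma 4, the terminal row is active at $\hat Y$, so $V_T(\hat Y)\ge R$. Lemma 3(i) shows that the last block of $\hat Y$ has the signs of the solution of $\varphi_T$, with entries of magnitude at least $0.85R$. The last block of $Y$ has the same signs. ∎

We also need the theorem of Valiant and Vazirani [21] in its 3-CNF form. A randomized polynomial-time map sends unsatisfiable formulas to unsatisfiable 3-CNF formulas. It sends a satisfiable formula in $N$ variables to a 3-CNF formula with exactly one solution with probability $\Omega(1/N)$.

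**Theorem 3** Let $p\ge2$ and $1+1/p<a\le2$. For finding $(\varepsilon,\varepsilon^a)$-KKT points under Assumption 1, the following are equivalent.

(i) Some efficient solver has an exponent $\beta<\beta_1=1+a/(p+1)$.

(ii) Some efficient solver has exponent $\beta_0=1+1/p$.

(iii) NP ⊆ P/poly.

**Proof** If (iii) holds, replace the SAT oracle in Theorem 2 by circuits supplied as advice. This gives (ii), which implies (i) because $\beta_0<\beta_1$.

Assume (i). Enlarge κ so that $\kappa(\beta_1-\beta)\ge4$, and run the solver on problem (11), answering with rounded exact derivatives. Its running time is polynomial in $N$. Count its output as one more query. By (10), it makes fewer than $T$ queries when $N$ is large.

*A successful run solves some stage without its hint.* Let $\tau_k$ be the index of the first query that shows stage $k$, with $\tau_k=\infty$ if there is none. In a successful run, Lemma 5 gives $\tau_T<T$. Consequently there is $k\ge2$ such that

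$$\tau_k<\infty\quad\text{and}\quad\tau_k\le\tau_{k-1}.\tag{12}$$

Otherwise descending induction would give $1\le\tau_1<\dots<\tau_T$, and so $\tau_T\ge T$.

*The run can be simulated up to that query.* If a query does not show stage $j-1$, then $\eta_j$ vanishes in a neighborhood of it. The rows of stage $j$ can then be evaluated from $\varphi_j$ alone. If the query does show stage $j-1$, then $u^{j-1}$ can be read from its signs, and these rows can be evaluated from $\varphi_j$ and $u^j$. Which case occurs is decided by checking an assignment.

Consider the procedure that receives $k$, all the formulas, all solutions except $u^k$, and the solver's advice and random bits. It simulates the solver for at most its time bound and treats each query as follows.

* If the query shows stage $k$, it returns the corresponding signs.
* Otherwise, if the query shows stage $k-1$, it gives up.
* Otherwise it computes the answer and continues.

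This procedure runs in time polynomial in $N$. It returns $u^k$ whenever (12) holds.

*The other stages become advice.* Let $\mathcal S\subseteq\mathcal U_N$ be nonempty. Draw $\varphi_1,\dots,\varphi_T$ independently and uniformly from $\mathcal S$, and draw $k$ uniformly from $\{2,\dots,T\}$. The procedure succeeds with probability at least $2/(3T)$.

By averaging, we can fix $k$, the other formulas with their solutions, and the random bits, so that the procedure solves at least a fraction $2/(3T)$ of the formulas $\varphi_k\in\mathcal S$. The fixed data have polynomial length.

Start with $\mathcal S=\mathcal U_N$, remove the solved formulas, and repeat. Since $|\mathcal U_N|\le2^{8N^3}$, no formula remains after $O(TN^3)$ rounds. Running all the resulting procedures gives a circuit of polynomial size that finds the solution of every formula in $\mathcal U_N$.

Finally, apply the Valiant-Vazirani map to an arbitrary formula, run the appropriate circuit, and check the returned assignment. This never accepts an unsatisfiable formula, and it accepts a satisfiable one with inverse polynomial probability. Polynomially many repetitions make the error smaller than the reciprocal of the number of inputs of the given length. Some fixed choice of random bits then works for all these inputs. Thus SAT has circuits of polynomial size, which is (iii). ∎

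**Corollary 1** Suppose that NP ⊄ P/poly, and consider finding $(\varepsilon,\varepsilon^2)$-KKT points under Assumption 1 with $p=2$. The least exponent of a solver is $3/2$. The least exponent of an efficient solver is $5/3$, and it is attained by the feasible Algorithm A with convex QCQP subproblems.

**Remark** For $a\le1+1/p$ there is no gap, since Algorithm A already has the optimal exponent $\beta_0$. The lower bound for $a=2$ also applies to every smaller complementarity tolerance, including zero. The hard problems have dimension growing with $1/\varepsilon$, as in Reference [8]. Theorem 3 therefore does not address evaluation bounds containing polynomial factors in $n$ or $m$.
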